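# A SHORT CONVERGENCE PROOF FOR ALTERNATING GRADIENT DESCENT-ASCENT WITH NEGATIVE MOMENTUM VIA AN ENERGY INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alternating gradient descent-ascent with negative momentum was recently shown to converge on $L$-smooth convex-concave problems whenever its stepsize $\eta$ and momentum $\beta$ satisfy $0<\eta L\le-\beta\le\frac12$. The available proofs rest on certificates found by semidefinite programming and checked by computer algebra. We give a short proof that can be checked by hand. It combines two elementary inequalities, one for an energy containing the objective value and one for the second differences of the iterates. They yield the convex-concave and strongly-convex-strongly-concave rates on the whole parameter region, and the same energy yields the matching lower bound. All three results hold with slightly better constants than those previously proved for this region.

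## 1 INTRODUCTION

In a minimax problem

$$\min_x\max_y\ f(x,y),\tag{1}$$

convexity in $x$ and concavity in $y$ are not enough to make gradient descent-ascent converge: it already fails for $f(x,y)=xy$. The extragradient method (Korpelevich, 1976) and the optimistic gradient method (Popov, 1980) repair this by changing the gradient information used in each step.

Gidel et al. (2019) proposed a different repair, *alternating gradient descent-ascent with negative momentum* (AltGDA-NeMo):

$$\begin{aligned}x_{k+1}&=x_k-\eta\nabla_xf(x_k,y_k)+\beta(x_k-x_{k-1}),\\ y_{k+1}&=y_k+\eta\nabla_yf(x_{k+1},y_k)+\beta(y_k-y_{k-1}).\end{aligned}\tag{2}$$

Here $\eta>0$, $\beta<0$, and $(x_{-1},y_{-1})=(x_0,y_0)$. Shugart et al. (2026) proved convergence for $L$-smooth convex-concave objectives at $(\eta,\beta)=(\frac1{5L},-\frac12)$. Anonymous (2026) extended this to the region

$$0<\eta L\le-\beta\le\tfrac12\tag{3}$$

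and showed that the resulting convex-concave rate is tight.

Both convergence proofs are computer-assisted. The certificate for (3) has 34 rational coefficients, and it is valid because two $10\times10$ polynomial matrices are positive semidefinite on an interval. This is verified by applying Sturm's theorem to the principal minors of their blocks. The strongly-convex-strongly-concave rate requires the same verification for two more matrices.

We replace these certificates by a direct argument, with the following contributions.

- We identify a simple reason for convergence. In suitable units, an energy loses *three* times the squared step and gains at most the squared change of the step (Lemma 5.1). Up to telescoping terms, the squared change is at most *twice* the squared step (Lemma 5.2). The loss therefore exceeds the gain.
- From these two lemmas we derive both upper bounds of Anonymous (2026), under the same assumptions and throughout (3).
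- We shorten the proof of the convex-concave lower bound by reusing the energy and the bound on the iterates.

## 2 RELATED WORKS

**Alternating updates and energy conservation** For bilinear games without momentum, Bailey et al. (2020) pair each update with the sum of two consecutive iterates. They deduce that the squared norm, corrected by the payoff, is conserved. Anonymous (2026, equations (46)–(47)) carries out this computation with momentum for $f(x,y)=\sigma xy$ in order to prove a lower bound. Our energy is that bilinear potential with one squared-step term removed and the payoff replaced by a general objective. What we add is that its error on nonlinear objectives has a simple bound, which an estimate on second differences absorbs.

**Negative momentum** Gidel et al. (2019) established global convergence for bilinear objectives. The closest works to ours are Shugart et al. (2026) and Anonymous (2026), and we know of no other proof for general convex-concave objectives. From the former we take the idea of applying convexity and concavity separately, at mixed points such as $(x_{k+1},y_*)$. From the latter we take the form of the theorems, the rescaling of the objective, and the bilinear hard instance. Storing a difference term in a Lyapunov potential, as we do in Section 5.3, is familiar from analyses of Popov's method.

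**Computer-assisted proofs and their simplification** The two earlier proofs search for quadratic Lyapunov potentials in the tradition of performance estimation (Drori & Teboulle, 2014; Taylor et al., 2018). Thomsen et al. (2026) develop procedures for simplifying certificates from such searches. Our potential contains a value of $f$, so it lies outside the quadratic families used in those two proofs.

## 3 PRELIMINARIES

### 3.1 Notations

The variables $x$ and $y$ range over real Hilbert spaces $\mathcal H$ and $\mathcal K$, and $f:\mathcal H\times\mathcal K\to\mathbb R$ is Fréchet differentiable. We write $z=(x,y)$ and $\|z\|^2=\|x\|^2+\|y\|^2$. The iterates of (2) are $z_k=(x_k,y_k)$.

### 3.2 Problem setting

**Assumption 1** (Convex-concavity). For some $\mu\ge0$, all the functions $f(\cdot,y)$ and $-f(x,\cdot)$ are $\mu$-strongly convex. The case $\mu=0$ is ordinary convex-concavity.

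**Assumption 2** (Smoothness). The function $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, where $L>0$ and $L\ge\mu$.

**Assumption 3** (Attainability). The function $f$ has a saddle point $z_*=(x_*,y_*)$. In particular, $\nabla f(z_*)=0$.

We use two textbook facts. A differentiable $m$-strongly convex function $\psi$ satisfies

$$\psi(q)\ge\psi(p)+\langle\nabla\psi(p),q-p\rangle+\tfrac m2\|q-p\|^2,\tag{4}$$

and a $b$-smooth function $\psi$ satisfies

$$|\psi(q)-\psi(p)-\langle\nabla\psi(p),q-p\rangle|\le\tfrac b2\|q-p\|^2.\tag{5}$$

## 4 MAIN CONVERGENCE RESULTS

We begin with the two upper bounds.

**Theorem 4.1.** *Let Assumptions 1–3 hold with $\mu=0$, and let $(\eta,\beta)$ satisfy (3). For every $T\ge1$, the iterates of AltGDA-NeMo obey*

$$\frac1T\sum_{k=0}^{T-1}\|\nabla f(z_k)\|^2\le\frac{23}{2|\beta|\eta^2T}\,\|z_0-z_*\|^2.$$

**Theorem 4.2.** *Let Assumptions 1–3 hold with $0\le\mu\le L$, and let $(\eta,\beta)$ satisfy (3). For every $T\ge0$, the iterates of AltGDA-NeMo obey*

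$$\|z_T-z_*\|^2\le3\Big(1-\frac{\eta\mu}3\Big)^T\|z_0-z_*\|^2.$$

The lower bound that accompanies Theorem 4.1 is the following.

**Theorem 4.3.** *Fix $\eta,\beta,L$ satisfying (3), an integer $T\ge1$, nonzero spaces $\mathcal H,\mathcal K$, and an initial point $z_0$. There is an $L$-smooth convex-concave $f$ with saddle point $z_*=0$ on which the iterates of AltGDA-NeMo obey*

$$\min_{0\le k<T}\|\nabla f(z_k)\|^2\ge\frac{\|z_0-z_*\|^2}{66}\min\Big\{L^2,\frac1{|\beta|\eta^2T}\Big\}.$$

These statements imply the identically numbered theorems of Anonymous (2026). Those have $\frac{375}{32}$ in place of $\frac{23}2=\frac{368}{32}$, the factor $\frac{75}{17}(1-\frac{3\eta\mu}{10})^T$ in place of $3(1-\frac{\eta\mu}3)^T$, and $83$ in place of $66$. At the single pair $(\frac1{5L},-\frac12)$, Shugart et al. (2026) have a better convex-concave constant and a better contraction factor than ours.

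## 5 ENERGY APPROACH FOR CONVERGENCE PROOFS

This section proves the two inequalities and combines them into a Lyapunov potential. The theorems are derived from them in Sections A and B.

### 5.1 Normalizing the problem

Translate the variables so that $z_*=0$, and put

$$\varphi=\eta\,(f-f(0)),\qquad b=-\beta,\qquad m=\eta\mu.$$

By (3), $\varphi$ is $b$-smooth and $0\le m\le b\le\frac12$. The functions $\varphi(\cdot,y)$ and $-\varphi(x,\cdot)$ are $m$-strongly convex. Since $\varphi$ and $\nabla\varphi$ vanish at the origin,

$$\|\nabla\varphi(z)\|\le b\|z\|,\qquad|\varphi(z)|\le\tfrac b2\|z\|^2,\qquad\varphi(x,0)\ge0,\qquad\varphi(0,y)\le-\tfrac m2\|y\|^2.\tag{6}$$

For $k\ge0$, denote the step by $w_k=(u_k,v_k)=z_k-z_{k-1}$, so that $w_0=0$. The method becomes

$$w_{k+1}+bw_k=-G_k,\qquad G_k:=\big(\nabla_x\varphi(x_k,y_k),\,-\nabla_y\varphi(x_{k+1},y_k)\big).\tag{7}$$

To avoid treating the first iteration separately, set $w_{-1}:=-G_{-1}/b$. Then (7) also holds for $k=-1$. For $k\ge0$, define the *second difference* and the *energy* by

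$$d_k:=w_k-w_{k-1},\qquad E_k:=\|z_k\|^2+b\|z_{k-1}\|^2-\varphi(z_k).$$

As $z_{-1}=z_0$, we have $\|G_{-1}\|=\|\nabla\varphi(z_0)\|$. Hence (6) gives

$$E_k\ge0,\qquad\|z_0\|^2\le E_0\le\tfrac74\|z_0\|^2,\qquad\|d_0\|\le\|z_0\|.\tag{8}$$

### 5.2 The two inequalities

**Lemma 5.1** (Energy). *For all $k\ge0$,*

$$E_{k+1}-E_k\le\tfrac b2\big(\|d_{k+1}\|^2-3\|w_k\|^2\big)-m\|z_k\|^2.$$

*Proof.* Take the inner product of (7) with $z_{k+1}+z_k$. In the term containing $bw_k$, write this vector as $(z_k+z_{k-1})+(w_{k+1}+w_k)$. The result is

$$E_{k+1}-E_k=R_k-b\langle w_k,w_{k+1}+w_k\rangle,\tag{9}$$

where $R_k:=\varphi(z_k)-\varphi(z_{k+1})-\langle G_k,z_{k+1}+z_k\rangle$.

Let $\bar\varphi=\varphi(x_{k+1},y_k)$ be the value between the two half-steps. Apply (4) to $\varphi(\cdot,y_k)$ from $x_k$ to $0$, and apply concavity to $\varphi(x_{k+1},\cdot)$ from $y_k$ to $0$. With (6), this gives

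$$\begin{aligned}\langle G_k,z_k\rangle&\ge\big[\varphi(z_k)-\varphi(0,y_k)+\tfrac m2\|x_k\|^2\big]+\big[\varphi(x_{k+1},0)-\bar\varphi\big]\\&\ge\varphi(z_k)-\bar\varphi+\tfrac m2\|z_k\|^2.\end{aligned}$$

Next, apply (5) along the two half-steps $z_k\to(x_{k+1},y_k)\to z_{k+1}$:

$$\langle G_k,w_{k+1}\rangle\ge\big[\bar\varphi-\varphi(z_k)\big]+\big[\bar\varphi-\varphi(z_{k+1})\big]-\tfrac b2\|w_{k+1}\|^2.$$

Add twice the first inequality to the second. The value $\bar\varphi$ cancels, and $2z_k+w_{k+1}=z_{k+1}+z_k$, so

$$R_k\le\tfrac b2\|w_{k+1}\|^2-m\|z_k\|^2.$$

Substitute this into (9) and use $\|w_{k+1}\|^2-2\langle w_k,w_{k+1}+w_k\rangle=\|d_{k+1}\|^2-3\|w_k\|^2$. □

The proof separates the roles of the two ingredients of the method. Alternation makes the objective values cancel, and negative momentum supplies the dissipative term in (9).

**Lemma 5.2** (Second differences). *For all $k\ge0$,*

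$$2\|d_{k+1}\|^2\le\|d_k\|^2+2\|w_k\|^2+\|u_{k+1}\|^2-\|u_k\|^2.$$

*Proof.* Subtracting consecutive instances of (7) gives $d_{k+1}=-bd_k-(G_k-G_{k-1})$. By smoothness, the two components of $G_k-G_{k-1}$ have norms at most $b\|w_k\|$ and $b\|(u_{k+1},v_k)\|$. Since $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$, it follows that

$$2\|d_{k+1}\|^2\le4b^2\big(\|d_k\|^2+\|w_k\|^2+\|u_{k+1}\|^2+\|v_k\|^2\big).$$

Finally, $4b^2\le1$ and $\|v_k\|^2=\|w_k\|^2-\|u_k\|^2$. □

### 5.3 The Lyapunov potential

Adding Lemma 5.2 to Lemma 5.1 with any weight strictly between $\frac b2$ and $\frac{3b}4$ leaves dissipation in both $w_k$ and $d_k$. We take the midpoint $\frac{5b}8$. In terms of

$$\Phi_k:=E_k+\tfrac{3b}4\|d_k\|^2-\tfrac{5b}8\|u_k\|^2,$$

this weighted sum of the two lemmas is exactly

$$\Phi_{k+1}\le\Phi_k-m\|z_k\|^2-\tfrac b4\|w_k\|^2-\tfrac b8\|d_k\|^2.\tag{10}$$

It remains to bound the potential from both sides.

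**Lemma 5.3.** *For all $k\ge0$,*

$$\tfrac34\|z_k\|^2\le\Phi_k\le3\big(\|z_k\|^2+\tfrac14\|w_k\|^2+\tfrac18\|d_k\|^2\big).$$

*Proof.* By (7), $(1+b)w_k=bd_k-G_{k-1}$. Its first component and (6) give $\|u_k\|\le b(\|d_k\|+\|z_{k-1}\|)$, so $\|u_k\|^2\le\|d_k\|^2+\|z_{k-1}\|^2$. Thus $\frac{5b}8\|u_k\|^2\le\frac{3b}4\|d_k\|^2+b\|z_{k-1}\|^2$, and

$$\Phi_k\ge\|z_k\|^2-\varphi(z_k)\ge\tfrac34\|z_k\|^2.$$

For the upper bound, Young's inequality gives $\|z_{k-1}\|^2=\|z_k-w_k\|^2\le3\|z_k\|^2+\frac32\|w_k\|^2$. By (6), therefore,

$$E_k\le\tfrac{11}4\|z_k\|^2+\tfrac{3b}2\|w_k\|^2.\tag{11}$$

Now use $\Phi_k\le E_k+\frac{3b}4\|d_k\|^2$ and $b\le\frac12$. □

## 6 CONCLUSION

The energy that describes alternating updates on bilinear games also controls AltGDA-NeMo on every smooth convex-concave objective with a saddle point. Nonlinearity costs at most $\frac b2\|w_{k+1}\|^2$ per iteration. Throughout region (3), the steps vary slowly enough on average for negative momentum to outweigh this cost. Both convergence rates follow without a numerical certificate.

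## REFERENCES

Anonymous. Tight convergence analysis of alternating gradient descent-ascent with negative momentum via parametric SDPs. Submission to ICLR 2027, 2026.

James P. Bailey, Gauthier Gidel, and Georgios Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. In *Conference on Learning Theory*, 2020. arXiv:1907.04392.

Yoel Drori and Marc Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145(1):451–482, 2014.

Gauthier Gidel, Reyhane Askari Hemmat, Mohammad Pezeshki, Rémi Le Priol, Gabriel Huang, Simon Lacoste-Julien, and Ioannis Mitliagkas. Negative momentum for improved game dynamics. In *International Conference on Artificial Intelligence and Statistics*, 2019.

Galina M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747–756, 1976.

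Leonid D. Popov. A modification of the Arrow-Hurwicz method for search of saddle points. *Matematicheskie Zametki*, 28(5):777–784, 1980.

Henry Shugart, Shuyi Wang, and Jason M. Altschuler. Negative momentum for convex-concave optimization. arXiv:2604.17145, 2026.

Adrien Taylor, Bryan Van Scoy, and Laurent Lessard. Lyapunov functions for first-order methods: Tight automated convergence guarantees. In *International Conference on Machine Learning*, 2018.

Daniel Berg Thomsen, Manu Upadhyaya, Baptiste Goujaud, Aymeric Dieuleveut, and Adrien Taylor. Finding simple proofs for first-order optimization. arXiv:2607.08753, 2026.

## A PROOFS OF THE UPPER BOUNDS

We keep the normalization of Section 5.1.

### A.1 Convex-concave case

*Proof of Theorem 4.1.* Since $\Phi_k\ge0$, inequality (10) shows that

$$W:=\sum_{k\ge0}\|w_k\|^2\qquad\text{and}\qquad S:=\sum_{k\ge0}\|d_{k+1}\|^2$$

are finite. Sum Lemmas 5.1 and 5.2 over $k\ge0$, using (8) and $u_0=0$, to obtain

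$$b(3W-S)\le\tfrac72\|z_0\|^2,\qquad S-2W\le\|z_0\|^2.$$

Adding $b$ times the second inequality to the first gives $bW\le4\|z_0\|^2$.

We now pass from steps to gradients. Smoothness gives $\|\nabla\varphi(z_k)\|\le\|G_k\|+b\|u_{k+1}\|$, and expanding (7) gives

$$\|G_k\|^2=(1+b)\big(\|w_{k+1}\|^2+b\|w_k\|^2\big)-b\|d_{k+1}\|^2.$$

As $w_0=0$, we have $\sum_{k\ge0}\|G_k\|^2=(1+b)^2W-bS$. Using $2b^2\le b$, we conclude that

$$\begin{aligned}\frac12\sum_{k\ge0}\|\nabla\varphi(z_k)\|^2&\le(1+b)^2W-bS+b^2W\\&\le W+b(3W-S)\\&\le\Big(\frac4b+\frac72\Big)\|z_0\|^2\le\frac{23}{4b}\|z_0\|^2.\end{aligned}$$

The theorem follows because $\nabla\varphi=\eta\nabla f$. □

### A.2 Strongly-convex-strongly-concave case

*Proof of Theorem 4.2.* Since $m\le b$, inequality (10) and the upper bound in Lemma 5.3 give $\Phi_{k+1}\le(1-\frac m3)\Phi_k$. By (8), $\Phi_0\le(\frac74+\frac38)\|z_0\|^2\le\frac94\|z_0\|^2$. Therefore

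$$\tfrac34\|z_T\|^2\le\Phi_T\le\tfrac94\big(1-\tfrac m3\big)^T\|z_0\|^2.$$

This is the claim, since $m=\eta\mu$. □

## B PROOF OF THE LOWER BOUND

*Proof of Theorem 4.3.* Choose unit vectors $e\in\mathcal H$ and $e'\in\mathcal K$ with $x_0\in\mathbb Re$ and $y_0\in\mathbb Re'$. Set

$$f(x,y)=\sigma\langle x,e\rangle\langle y,e'\rangle,\qquad\sigma^2=\frac1{12}\min\Big\{L^2,\frac1{b\eta^2T}\Big\}.$$

This function is convex-concave and $L$-smooth, with a saddle point at $0$. The iterates stay in $\mathbb Re\times\mathbb Re'$, so we may treat $x_k$ and $y_k$ as scalars.

With $s=\eta\sigma$, we have $\varphi(x,y)=sxy$ and $G_k=s(y_k,-x_{k+1})$. Hence $R_k=0$ in (9). Put $V_k=E_k-\frac{3b}2\|w_k\|^2$. Equations (7) and (9) give

$$V_{k+1}-V_k+2b\|G_k\|^2=b\Big[\tfrac12\|w_{k+1}\|^2+(4b-1)\langle w_k,w_{k+1}\rangle+\big(\tfrac12+2b^2\big)\|w_k\|^2\Big].$$

The right-hand side is nonnegative because $|4b-1|\le1$. Thus $V_{k+1}\ge V_k-2b\|G_k\|^2$.

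Theorem 4.2 with $\mu=0$ gives $\|z_k\|^2\le3\|z_0\|^2$. For $0\le n<T$, it follows that

$$2b\sum_{k=0}^{n-1}\|G_k\|^2\le2bs^2\sum_{k=0}^n\|z_k\|^2\le6bs^2T\|z_0\|^2\le\tfrac12\|z_0\|^2.$$

By (11) and $V_0=E_0\ge\|z_0\|^2$,

$$\tfrac{11}4\|z_n\|^2\ge V_n\ge V_0-\tfrac12\|z_0\|^2\ge\tfrac12\|z_0\|^2.$$

Therefore $\|\nabla f(z_n)\|^2=\sigma^2\|z_n\|^2\ge\frac2{11}\sigma^2\|z_0\|^2$, which is the stated bound. □
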